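# Order of Commitments with Partially Informed Senders: A Short Proof and Two Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two senders persuade one receiver, payoffs may depend on which sender commits first. The main theorem of Su and Subramanian gives three conditions that together imply such a dependence. We prove this theorem, as stated and in their model, in a few lines. The proof shows that the theorem is vacuous: its third condition fails whenever both senders commit to silence. We then consider three natural weakenings of that condition, and show by one three-state example that each makes the theorem false. A second example refutes their necessary conditions. Finally, for the variant in which the sender who signals second can condition her commitment on the belief induced by the other's signal, we characterize when committing first lets her exceed a given payoff. This characterization resolves the follower's ties in the leader's favor.

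## 1 Introduction

In Bayesian persuasion [4], a sender chooses her experiment before she learns anything, and is bound by that choice. With two senders, the order in which experiments are chosen can differ from the order in which they are run. A sender who signals last but commits first can bind herself to a response that she would otherwise avoid, and so change what the other sender reveals.

Su and Subramanian [8] study this effect when each sender observes only part of the state. Their main result, Theorem 1 of [8], gives sufficient conditions for the commitment order to affect payoffs. Its proof compares the senders' preferences over several mixtures of signals and then constructs a threat. We show that the stated theorem needs none of this analysis, and we examine what remains of its intended message.

### 1.1 Motivating Example

A company must choose one of three designs. A laboratory can detect whether the third design is the right one, and a factory can detect whether the first is. Each files a testing protocol in advance. Is some pair of designs chosen with positive probability whatever protocols are filed?

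The answer is no. Both parties can file tests whose results are known beforehand, and the company then always picks the design it favored at the outset. The third condition of Theorem 1 of [8] asks for a guarantee of this kind, and it fails for the same reason.

***Contributions:***

1. We prove Theorem 1 of [8] in full, without auxiliary results, by showing that its hypotheses cannot hold together (Theorem 1). The argument uses the fact that, in their model, the receiver takes one action after each pair of signals.
2. We show that the theorem becomes false under each of three natural weakenings of its third condition, including the restriction to equilibrium commitments (Proposition 1). These versions therefore have no proof.
3. We refute the necessary conditions in Theorem 2 of [8] (Proposition 2).
4. We give an exact criterion for a profitable threat (Proposition 3). It assumes belief-contingent commitments and ties resolved for the leader. It is not used in the other results.

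### 1.2 Literature Review

The closest work is [8], and we follow the numbering of its arXiv version. We take from it the model, the idea of a threat by the second signaller, and the three-state information structure of its Section 5.1. That section also uses a silent commitment, for a different purpose. We know of no other proof of its main theorem and of no earlier correction.

Kamenica and Gentzkow [4] describe an experiment as a splitting of the prior and solve the one-sender problem by concavification. For several senders, Gentzkow and Kamenica [2] treat simultaneous choices and Li and Norman [5] treat sequential ones. Teja, Ghalme and Gujar [9] consider senders who observe different components of the state. Their senders move simultaneously, and they study commitment by the receiver.

Proposition 3 combines two known ideas. One is that optimal persuasion is certified by an affine function supporting the concave envelope; see Dworczak and Kolotilin [1]. The other is that a leader can enforce an outcome by committing to punish departures from it, as in the incentive problems surveyed by Ho, Luh and Olsder [3]. We claim no novelty for either idea.

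## 2 Problem Formulation

We use the model of [8]. There are two senders $S_1,S_2$, a receiver $R$, and a finite state space $\Theta$ with common prior $p$. The receiver has one action $a_\theta$ for each state $\theta$. She earns $1$ if her action matches the state and $0$ otherwise. Sender $S_k$ has utility $U_{S_k}$ and observes the cell of a partition $\mathcal I_k$ that contains the state. Neither partition is discrete, neither refines the other, and together they identify the state.

### 2.1 Procedure of the game

The signal sets $\Omega_1,\Omega_2$ are finite, with $|\Omega_1|\le|\mathcal I_1|$. A commitment of $S_1$ is a map $\Gamma_1:\mathcal I_1\to\Delta(\Omega_1)$. An *experiment* of $S_2$ is a map $g:\mathcal I_2\to\Delta(\Omega_2)$. A commitment $\Gamma_2$ assigns an experiment to each signal of $S_1$.

The senders commit publicly in a prescribed order, and then the state is drawn. In either order, $S_1$ signals first, $S_2$ signals second, and the receiver acts last.

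### 2.2 Receiver's best response

After signals $(\omega_1,\omega_2)$, the receiver takes a single action $a^*(\omega_1,\omega_2)$ that matches a most likely state. She resolves ties for $S_1$, then for $S_2$, and then arbitrarily.

A signal of $S_1$ induces a belief $q\in\Delta(\mathcal I_1)$. Let $u_k(q,g)$ be the expected utility of $S_k$ at this belief when $S_2$ runs $g$. Let $G(q)$ be the set of experiments maximizing $u_2(q,\cdot)$, and let $V_2(q)$ be the maximum when it is attained.

### 2.3 Assumption on commitments

When $S_2$ commits first, [8] requires her commitment to be *permutation-free*, meaning that she cannot gain from a relabelling of $S_1$'s signals. Call a commitment *blind* if it runs the same experiment after every signal of $S_1$. Relabelling has no effect on a blind commitment. Such a commitment is therefore permutation-free, and it places no restriction on $S_1$'s reply.

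To establish equilibrium payoffs in our examples, we need $S_2$ to make only blind commitments when she leads. Our upper bounds hold for all pairs $(\Gamma_1,\Gamma_2)$. The examples thus remain valid if the permutation requirement is dropped, or if $S_2$ may condition on $q$ itself.

### 2.4 Objectives of senders

An *equilibrium* is a pair of commitments that is best for the leader among the pairs in which the follower plays a best reply. The commitment order *matters* if the two orders give different equilibrium payoff profiles $(S_1,S_2,R)$. In our examples, all best replies to the displayed leader commitments give the same payoffs.

## 3 When the Commitment Order Matters: Two Examples

Both examples have three states and two signals for each sender. The partitions are
$$\mathcal I_1=\{I^x,I^y\},\quad I^x=\{\theta_1,\theta_2\},\quad I^y=\{\theta_3\},\qquad \mathcal I_2=\big\{\{\theta_1\},\{\theta_2,\theta_3\}\big\}.$$
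We write $a_i$ for $a_{\theta_i}$. The senders' utilities depend only on the action and are listed in the order $a_1,a_2,a_3$.

| | Prior | $U_{S_1}$ | $U_{S_2}$ |
|---|---|---|---|
| Example 1 | $(1,2,4)/7$ | $(8,0,5)$ | $(8,0,5)$ |
| Example 2 | $(2,1,2)/5$ | $(4,5,0)$ | $(1,2,0)$ |

The calculations for this section are in Appendices A.2 and A.3.

### 3.1 A threat that is never needed

In Example 1 the senders have the same utility. One pair of commitments induces $a_1$ as often as possible and never induces $a_2$. The leader plays her part of this pair, and the follower can do no better than complete it. Both orders give $(44/7,\,44/7,\,4/7)$.

### 3.2 The same ranking with different payoffs

In Example 2 both senders rank $a_2$ above $a_1$ above $a_3$, but with different intensities.

**$S_1$ commits first.** She stays silent. Then $S_2$ cannot induce $a_2$, and the receiver always takes $a_1$. The payoffs are $(4,\,1,\,2/5)$.

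**$S_2$ commits first.** She reveals $\theta_1$ with probability $1/2$ when it occurs, and says nothing otherwise. Silence is now costly for $S_1$, who responds by revealing $\theta_3$ with probability $1/2$ when it occurs. The payoffs are $(19/5,\,7/5,\,3/5)$.

**Comparison of utilities.** Each sender strictly prefers to lead, although they agree on every comparison between two actions.

## 4 General Results on When the Commitment Order Matters

### 4.1 Sufficient conditions

For cells $I^x,I^y\in\mathcal I_1$, let $\delta_x,\delta_y$ be the beliefs concentrated on them, and put
$$q^t=\frac{\delta_x+t\delta_y}{1+t},\qquad A^x=\{a_\theta:\theta\in I^x\},\qquad A^y=\{a_\theta:\theta\in I^y\}.$$
The following is Theorem 1 of [8] in this notation.

**Theorem 1.** *Suppose that cells $I^x,I^y\in\mathcal I_1$ satisfy conditions 1–3 below. Then the commitment order matters.*

1. *There are numbers $\alpha>\beta>0$ and a strategy of $S_2$, running experiments $\hat g_\alpha,\hat g_\beta,\hat g_y$ after signals that induce $q^\alpha,q^\beta,\delta_y$ respectively, such that:*
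   - *(a) $G(q^\alpha)=G(q^\beta)$;*
   - *(b) $\hat g_\beta\in G(q^\beta)$ and $\hat g_\alpha\notin G(q^\alpha)$;*
   - *(c) $u_1(q^\alpha,\hat g_\alpha)<\kappa\,u_1(q^\beta,\hat g_\beta)+(1-\kappa)\,u_1(\delta_y,\hat g_y)$, where $\kappa=\dfrac{p(I^x)+\beta p(I^y)}{p(I^x)+\alpha p(I^y)}$;*
   - *(d) $V_2(q^\beta)<V_2(\delta_y)$.*
2. *$\min_{g\in G(\delta_x)}u_1(\delta_x,g)>\max_{g\in G(\delta_y)}u_1(\delta_y,g)$.*
3. *There is no commitment pair $(\Gamma_1,\Gamma_2)$ under which $\mathbb P(a^*\in A^x)=0$ or $\mathbb P(a^*\in A^y)=0$.*

The proof is in Appendix A.1. Two silent senders induce one action, and one action cannot belong to both $A^x$ and $A^y$. Hence no game satisfies the hypotheses.

In [8], condition 3 is meant to exclude priors that put too little mass on the two cells. It is therefore natural to keep conditions 1 and 2 and to replace condition 3 by one of the following.

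- **(3a)** Every commitment pair gives positive probability to $A^x\cup A^y$. This follows the informal explanation after the theorem in [8].
- **(3b)** Every pair in which $S_2$ plays a best reply gives positive probability to each of $A^x$ and $A^y$.
- **(3c)** Every equilibrium pair, in either order, gives positive probability to each of $A^x$ and $A^y$.

None of these replacements is sufficient, even if all three are imposed.

**Proposition 1.** *Example 1 satisfies conditions 1, 2, (3a), (3b) and (3c). In each order an equilibrium exists, and every equilibrium has payoffs $(44/7,\,44/7,\,4/7)$.*

The example also locates a gap in the argument of [8]. That argument infers from conditions 1(a) and 2 that $S_1$ prefers the larger admixture $\alpha$ to the smaller one $\beta$. But condition 2 compares average payoffs, whereas the choice of admixture depends on a marginal payoff. In Example 1 the average on $I^x$ is $16/3$, which exceeds the payoff $5$ on $I^y$. Yet each additional unit of $I^y$ mixed into $q^t$, for $t<2/3$, earns only $4$.

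### 4.2 Necessary conditions

Theorem 2 of [8] asserts that the order can matter only in two cases. The first is that the receiver's tie-breaking rule depends on her belief. The second is that three states $\theta,\theta',\theta''$, suitably placed in the partitions, satisfy
$$U_{S_1}(a_\theta)>\max\{U_{S_1}(a_{\theta'}),U_{S_1}(a_{\theta''})\},\qquad U_{S_2}(a_{\theta''})>U_{S_2}(a_\theta)>U_{S_2}(a_{\theta'}).\tag{1}$$
A footnote to the proof also allows the senders to be exchanged in (1).

**Proposition 2.** *In Example 2, ties are resolved by a fixed priority, and no three states satisfy (1), even with the senders exchanged. Equilibria exist in both orders. Their payoffs are $(4,\,1,\,2/5)$ when $S_1$ leads and $(19/5,\,7/5,\,3/5)$ when $S_2$ leads. Hence Theorem 2 of [8] is false.*

Condition (1) requires the senders to disagree about a pair of actions. In Example 2 they disagree only about lotteries over actions, and this is enough for the order to matter.

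### 4.3 A criterion for belief-contingent threats

Condition 1 describes a threat by the experiments it runs at particular beliefs. We now allow $S_2$, when she leads, to commit to any *rule* $\gamma$ that assigns an experiment to each $q\in\Delta(\mathcal I_1)$. This is more commitment power than conditioning on signal labels. We also assume that $|\Omega_1|=|\mathcal I_1|$ and that the prior distribution $q_0$ on $\mathcal I_1$ has full support.

A *splitting* of $q_0$ is a finite family of distinct beliefs $q_i$ with probabilities $\mu_i>0$ such that $\sum_i\mu_iq_i=q_0$. It is *feasible* if it has at most $|\mathcal I_1|$ beliefs.

**Proposition 3.** *Under the assumptions of this subsection, fix $v\in\mathbb R$. Some rule and some best reply of $S_1$ to it give $S_2$ more than $v$ if and only if there are a feasible splitting $(\mu_i,q_i)$, experiments $g_i$, and an affine function $\ell$ on $\Delta(\mathcal I_1)$ satisfying:*

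1. ***(Collaboration)*** *$u_1(q_i,g_i)=\ell(q_i)$ for every $i$, and $\sum_i\mu_i\,u_2(q_i,g_i)>v$.*
2. ***(Threat)*** *For every belief $q$, some experiment $g$ has $u_1(q,g)\le\ell(q)$.*

*If these conditions hold and $S_2$ earns at most $v$ in every equilibrium led by $S_1$, then the two orders share no equilibrium payoff profile.*

Example 2 satisfies these conditions with $v=1$, so the criterion is not vacuous.

The criterion also shows what condition 1 of Theorem 1 lacks. Suppose that $p(I^x)=p(I^y)$, so that $q^\alpha=\kappa q^\beta+(1-\kappa)\delta_y$. Take $\ell$ to agree with $S_1$'s payoffs at $q^\beta$ and $\delta_y$. Then 1(c) is a strict form of the threat inequality at the single belief $q^\alpha$, whereas the criterion requires the inequality at every belief. Likewise, 1(d) compares $S_2$'s payoffs at two beliefs, whereas the criterion compares her ex ante payoff with what she earns as follower.

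## 5 Discussion

The phenomenon identified in [8] is real, as Example 2 confirms. However, the sufficient conditions of [8] apply to no game, and the necessary conditions exclude a game in which the phenomenon occurs.

Our proof of Theorem 1 relies on the receiver taking a single action, as she does in [8]. If she were allowed to randomize over ties, the same proof would still cover every prior with a unique most likely state. Proposition 3 is limited to belief-contingent rules. We do not give an exact criterion for permutation-free commitments that depend only on signal labels.

## Appendix A: Proofs and Calculations

### A.1 Proof of Theorem 1

Condition 2 forces $I^x\ne I^y$, so $A^x$ and $A^y$ are disjoint. Let each sender commit to one fixed signal, whatever she observes. This pair is admissible in either order, since $S_2$'s commitment is blind. Only one pair of signals occurs, so the receiver takes one action with probability one. That action lies outside $A^x$ or outside $A^y$, contrary to condition 3. Thus the hypotheses are never satisfied, and the implication holds. ∎

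### A.2 Proof of Proposition 1

The *mass* of a state on an event is the probability that the state and the event both occur. Here and in A.3 we use the following fact, obtained by summing the receiver's optimality inequalities over signal pairs.

> **(F)** On an event that is determined by the signals and on which the receiver takes $a_i$, no state has more mass than $\theta_i$.

In Example 1 the receiver resolves ties in the order $a_1,a_3,a_2$. Let $g^\circ$ be the experiment that sends its first signal with probability $1$ on $\{\theta_1\}$ and with probability $1/2$ on $\{\theta_2,\theta_3\}$.

**Conditions 1 and 2.** For $0\le t<2/3$, the belief $q^t$ gives the states probabilities $(1,2,3t)/(3+3t)$. Consider a signal of $S_2$ sent with probability $l$ on $\{\theta_1\}$ and $r$ on $\{\theta_2,\theta_3\}$, where $(l,r)\ne(0,0)$. Its masses are proportional to $(l,2r,3tr)$. It therefore induces $a_1$ if $l\ge2r$, and $a_2$ otherwise.

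Let $L$ and $M$ be the sums of $l$ and $r$ over the signals with $l\ge 2r$. These sums do not depend on $t$. They satisfy $L\le1$ and $M\le L/2$, and
$$u_1(q^t,g)=u_2(q^t,g)=\frac{8\,\big(L+(2+3t)M\big)}{3+3t}.$$
The experiment $g^\circ$ has $L=1$ and $M=1/2$. Hence, for all $0\le t<2/3$,
$$G(q^t)=\{g:L=1,\ M=1/2\},\qquad V_2(q^t)=\frac{16+12t}{3+3t}.$$
At $\delta_y$, every experiment pays both senders $5$.

Take $\alpha=3/5$ and $\beta=1/2$. Let $\hat g_\beta=\hat g_y=g^\circ$, and let $\hat g_\alpha$ be silent. We check each condition.

- Condition 1(a) holds because $G(q^t)$ is constant for $t<2/3$.
- Condition 1(b) holds because $g^\circ$ is optimal at $q^\beta$, while silence at $q^\alpha$ induces $a_2$ and pays $0$.
- Condition 1(c) holds because its left side is $0$ and its right side is a convex combination of $44/9$ and $5$.
- Condition 1(d) reads $44/9<5$.
- Condition 2 reads $16/3>5$.

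**Equilibria.** By (F), every commitment pair has $\mathbb P(a_1)\le3p(\theta_1)=3/7$. The senders' common payoff therefore satisfies
$$8\,\mathbb P(a_1)+5\,\mathbb P(a_3)\le5+3\,\mathbb P(a_1)\le 44/7.\tag{2}$$
Equality forces $\mathbb P(a_1)=3/7$ and $\mathbb P(a_3)=4/7$. By (F), each state then has mass $1/7$ on the event that $a_1$ is taken. So the receiver is correct with probability $1/7+3/7=4/7$.

Let $\Gamma_1^\circ$ send its first signal with probability $1$ on $I^x$ and $1/2$ on $I^y$. Together with the blind commitment to $g^\circ$, it produces four signal pairs with masses
$$\tfrac17(1,1,1),\qquad\tfrac17(0,1,1),\qquad\tfrac17(0,0,1),\qquad\tfrac17(0,0,1).$$
They induce $a_1,a_3,a_3,a_3$, so (2) holds with equality. Whichever sender leads can play her part of this pair, and every best reply then attains the bound. Equilibria therefore exist in both orders, and all have payoffs $(44/7,44/7,4/7)$.

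**Conditions (3a)–(3c).** Condition (3a) holds because $A^x\cup A^y$ contains every action. Condition (3c) follows from the equilibrium probabilities just found.

For (3b), suppose first that $a_3$ is never taken. On each signal pair, the mass of $\theta_3$ is then at most the combined mass of $\theta_1$ and $\theta_2$. Summing gives $4/7\le3/7$, which is false.

Suppose instead that $a_3$ is always taken, so that $S_2$ earns $5$. By (F), after each signal of $S_1$ the state $\theta_3$ is at least as likely as $\theta_2$. By revealing her cell, $S_2$ would induce $a_1$ in $\theta_1$ and $a_3$ otherwise. This pays $38/7>5$, so she was not playing a best reply. ∎

### A.3 Proof of Proposition 2

In Example 2 the receiver resolves ties in the fixed order $a_2,a_1,a_3$. Condition (1) and its exchanged version each require the senders to rank $a_\theta$ and $a_{\theta''}$ oppositely, which they never do. It remains to find the equilibria.

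**Upper bounds.** Measure masses and payoff contributions in units of $1/5$. A signal $\omega_1$ has masses $(2\lambda,\lambda,s)$, where
$$\lambda=\Gamma_1(\omega_1\mid I^x),\qquad s=2\,\Gamma_1(\omega_1\mid I^y).$$
The values of $\lambda$ sum to $1$ over the signals. There are two cases, and the bounds in each hold for every experiment of $S_2$.

- **$s\le\lambda$.** The total mass is at most $4\lambda$. By (F), at most $3\lambda$ of it induces $a_2$. Each sender values $a_2$ one unit above $a_1$, and values $a_3$ below $a_1$. So the signal contributes at most $16\lambda+3\lambda=19\lambda$ to $S_1$, and at most $4\lambda+3\lambda=7\lambda$ to $S_2$.
- **$s>\lambda$.** Since $S_2$ cannot distinguish $\theta_2$ from $\theta_3$, the action $a_2$ is never taken. By (F), the mass inducing $a_1$ is at most $2\lambda+\lambda+2\lambda=5\lambda$. So the signal contributes at most $20\lambda$ to $S_1$, and at most $5\lambda$ to $S_2$.

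Summing over signals, no commitment pair pays $S_1$ more than $4$ or $S_2$ more than $7/5$.

**$S_1$ commits first.** If she is silent, then $(\lambda,s)=(1,2)$ and $a_2$ is never taken. Silence by $S_2$ induces $a_1$ with certainty, so every best reply of $S_2$ does so. Thus $S_1$ attains her bound $4$, and an equilibrium exists.

In any pair that pays $S_1$ this much, every signal with $\lambda>0$ falls in the second case. Then $a_2$ is never taken, so a payoff of $4$ requires $a_1$ with certainty. Every equilibrium therefore has payoffs $(4,1,2/5)$.

**$S_2$ commits first.** Let $g^*$ send its first signal with probability $1/2$ on $\{\theta_1\}$ and never on $\{\theta_2,\theta_3\}$. Let $S_2$ commit blindly to $g^*$. This splits $(2\lambda,\lambda,s)$ into $(\lambda,0,0)$ and $(\lambda,\lambda,s)$. The first part induces $a_1$. The second induces $a_2$ if $s\le\lambda$, and $a_3$ otherwise. The contribution to $S_1$ is therefore
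$$\begin{cases}14\lambda+5s,& s\le\lambda,\\ 4\lambda,& s>\lambda.\end{cases}\tag{3}$$
This is at most $19\lambda$, with equality exactly when $s=\lambda$ or $\lambda=0$.

Sender $S_1$ attains equality on both signals by choosing $(\lambda,s)=(1,1)$ and $(0,1)$. Hence every best reply has $s=\lambda$ whenever $\lambda>0$. Each signal then contributes $\lambda+2\cdot3\lambda=7\lambda$ to $S_2$. Thus $S_2$ attains her bound $7/5$, and an equilibrium exists.

In any pair that pays $S_2$ this much, every signal with $\lambda>0$ falls in the first case and meets its bound. This forces $s=\lambda$, with masses $(\lambda,\lambda,\lambda)$ inducing $a_2$ and $(\lambda,0,0)$ inducing $a_1$. The remaining unit of $\theta_3$ is revealed and induces $a_3$. Every equilibrium therefore has payoffs $(19/5,7/5,3/5)$. ∎

### A.4 Proof of Proposition 3

By Bayes' rule, each commitment of $S_1$ induces a feasible splitting once equal beliefs are merged. Conversely, a feasible splitting is induced by $\Gamma_1(\omega_i\mid I)=\mu_iq_i(I)/q_0(I)$. We may therefore let $S_1$ choose a feasible splitting directly.

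**Sufficiency.** Set $\gamma(q_i)=g_i$. At every other belief, choose an experiment supplied by the threat condition. Then $u_1(q,\gamma(q))\le\ell(q)$ for all $q$. Since $\ell$ is affine, no splitting pays $S_1$ more than $\ell(q_0)$. The given splitting pays her exactly $\ell(q_0)$, so it is a best reply, and it pays $S_2$ more than $v$.

**Necessity.** Let $(\mu_i,q_i)$ be a best reply to a rule $\gamma$ that pays $S_2$ more than $v$. Put $g_i=\gamma(q_i)$ and $f(q)=u_1(q,\gamma(q))$. Let $F(q)$ be the supremum of the expectation of $f$ over all finite splittings of $q$. Then $F$ is bounded and concave, and $F\ge f$.

Fix the beliefs of any splitting of $q_0$. Optimizing their weights is a linear program over a nonempty polytope, defined by nonnegativity and $|\mathcal I_1|$ equations. It has an optimal vertex, and a vertex has at most $|\mathcal I_1|$ positive coordinates [7]. So feasible splittings do as well as all finite ones, and
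$$\sum_i\mu_if(q_i)=F(q_0).$$

A finite concave function on a convex set has a supporting affine function at every relative interior point [6, Theorem 23.4]. Since $q_0$ has full support, there is an affine $\ell\ge F$ with $\ell(q_0)=F(q_0)$. The inequality $\ell\ge f$ gives the threat condition. The terms of
$$\sum_i\mu_i\big(\ell(q_i)-f(q_i)\big)=0$$
are nonnegative, so each is zero. This gives the collaboration condition.

Finally, under these conditions every equilibrium led by $S_2$ pays her more than $v$. This proves the last assertion of the proposition. ∎

**Application to Example 2.** Take the beliefs $q^{1/3}$ and $\delta_y$ with probabilities $4/5$ and $1/5$. Use $g^*$ at every belief, and put $\ell(q)=\tfrac{19}{3}\,q(I^x)$. A signal with masses $(2\lambda,\lambda,s)$ has mass $3\lambda$ on $I^x$. Formula (3) thus gives $u_1(q,g^*)\le\ell(q)$ for all $q$, with equality at the two chosen beliefs. The payoff of $S_2$ is $7/5$, which exceeds her payoff $v=1$ as follower.
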